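\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\gft}{\mathrm{GFT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ABounded}{\mathsf{Bounded}}
\newcommand{\AWelfare}{\mathsf{Welfare}}
\newcommand{\ASmall}{\mathsf{Small}}
\newcommand{\ALarge}{\mathsf{Large}}
\newcommand{\AGain}{\mathsf{Gain}}

\title{Sharp bounds for online trading in random order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An intermediary posts prices to $n$ buyers and $n$ sellers of identical items, who have adversarial values and arrive in random order. We show that the optimal competitive ratio for welfare is $1-(\sqrt{\pi}/2+o(1))/\sqrt n$, improving the $1-\tilde O(n^{-1/3})$ of Koutsoupias and Lazos. For values in $[0,1]$ we find the optimal additive loss exactly, for every $n$. For gain from trade, when the intermediary starts with one item, we give an algorithm that is both $1/4$-competitive and $(1-O(1/\sqrt k))$-competitive, where $k$ is the unknown number of optimal trades. The order $1/\sqrt k$ is optimal.
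\end{abstract}

\section{Introduction}

We study the trading problem of Koutsoupias and Lazos~\cite{KL}. A market has $n$ sellers, each owning one copy of an item, and $n$ buyers, each wanting one. An adversary fixes their values, and they then visit an intermediary in uniformly random order. The intermediary knows $n$. It names a price to each visitor and learns the visitor's value only afterwards, so the mechanism is truthful. It may keep items in stock, but it cannot sell an item that it has not yet bought.

There are two natural objectives. The \emph{welfare} is the total value of the agents who end up with an item, and the \emph{gain from trade} is the increase in welfare. Both are compared with the best reallocation of the items, which ignores the arrival order.

An online algorithm has two reasons to fall short of this benchmark. The first is \emph{timing}: a buyer may come before there is anything to sell. This hurts even an algorithm that sees the whole sequence in advance. The second is \emph{information}: as in the secretary problem, the algorithm has to find out which values are high while it trades. In the multiple-choice secretary problem with $n$ selections, information alone costs a $\Theta(1/\sqrt n)$ fraction of the optimum~\cite{Kleinberg}. Timing costs the same order, and one might expect the two losses to add up. Our main result is that for welfare they do not. To leading order, the worst case of the best online algorithm is the worst case of timing alone.

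\subsection{Our results}

For welfare, Koutsoupias and Lazos proved a competitive ratio of $1-\tilde O(n^{-1/3})$ and suggested that $1-O(n^{-1/2})$ might be possible. We confirm this and determine the constant. Our algorithm has competitive ratio
\[
1-\frac{\sqrt\pi}{2\sqrt n}-O\!\left(\frac{(\log n)^{1/3}}{n^{2/3}}\right)
\]
(Theorem~\ref{thm:welfare}). No algorithm that respects the arrival order, online or not, does better than $1-\frac{\sqrt\pi}{2\sqrt n}+\frac1{2n}$ (Proposition~\ref{prop:welfare}).

The core of the proof is an exact result for values in $[0,1]$. Let
\[
R_n=\frac12\left(\frac{4^n}{\binom{2n}{n}}-1\right).
\]
If sellers have value $0$ and buyers have value $1$, timing causes an expected loss of $R_n$. We give a deterministic algorithm that loses at most $R_n$ in expectation on \emph{every} instance with values in $[0,1]$ (Theorem~\ref{thm:bounded}). Its prices depend only on its stock and on how many buyers and sellers remain. For unbounded values, we apply it to values truncated slightly above a sample median.

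For gain from trade we assume, as in~\cite{KL}, that the algorithm and the benchmark both start with one free item. The ratio obtained in~\cite{KL} is $1/1434$, or $1/17$ with other parameters when the number $k$ of optimal trades tends to infinity. We give one algorithm, which does not know $k$, whose ratio is at least $1/4$ and at least $1-O(1/\sqrt k)$ (Theorem~\ref{thm:gft}). A loss of order $1/\sqrt k$ is unavoidable (Proposition~\ref{prop:gft}). We do not claim that $1/4$ is optimal, and the constant in $O(1/\sqrt k)$ is large.

\section{Related Work}

The closest work is~\cite{KL}. From it we take the model, the use of a sample median and spare stock for welfare, and the plan of estimating the number of trades and clearing the stock at the end for gain from trade. Chen et al.~\cite{ChenDAM} extended the welfare guarantee to large unbalanced markets, with the same exponent $1/3$. Chen, Hu, Wang, Xiong and Ye~\cite{ChenSPVT} survey these results and settle the case of one seller. We know of no earlier improvement of either guarantee of~\cite{KL} for $n$ buyers and $n$ sellers. For the one-sided problem with $k$ items, Kleinberg~\cite{Kleinberg} proved the tight ratio $1-\Theta(1/\sqrt k)$. When all traders are present together, McAfee's double auction~\cite{McAfee} obtains a $1-1/k$ fraction of the gain from trade.

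Online trading with known distributions was studied by Giannakopoulos, Koutsoupias and Lazos~\cite{GKL}, and more recently in~\cite{Aggarwal,STARS,ChenProphet}. Among these, Anunrojwong, Kumar and Kumar~\cite{STARS} value the stock by its expected hindsight value under the true distribution. Our prices are also marginal hindsight values, but they are computed for one fixed hard instance and then used on all others. Building a minimax strategy from the expected outcome of a random instance is an idea that goes back to Cover's work on prediction~\cite{Cover}.

For gain from trade, we follow the optimal solution on the agents seen so far and analyse the last arrival, as Kesselheim et al.~\cite{KRTV} did for matching. We randomize the decisions so that the stock has a prescribed distribution given the set of past arrivals. Distributional invariants of a similar kind appear in recent work on the matroid secretary problem~\cite{Abdi,LinWang}. The device of random arrival times is due to Bruss~\cite{Bruss}.

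\section{Model and Notation}

An instance consists of a set $B$ of $n$ buyers and a set $S$ of $n$ sellers. We identify agents with their values, which are nonnegative. As in~\cite{KL}, values are distinct; the analysis of the algorithm $\ABounded$ below also allows ties. Write $b^i$ for the $i$-th highest buyer and $s^i$ for the $i$-th lowest seller.

The agents arrive in uniformly random order. The intermediary sees whether the current agent is a buyer or a seller, and either posts a price or skips the agent. A seller trades if her value is at most the price. A buyer trades if his value is at least the price and the stock is positive. In all cases the value is then revealed. There is no budget constraint.

A \emph{holder} is a buyer who trades or a seller who does not. Each agent therefore changes the stock by
\begin{equation}\label{eq:stock}
\one[\text{the agent is a seller}]-\one[\text{the agent is a holder}].
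\end{equation}
The welfare $W$ is the total value of the holders, and $\gft=W-\sum_{s\in S}s$. The initial stock is $0$ for welfare and $1$ for gain from trade.

Let $A$ be a set of agents containing $x$ sellers. We write $\opt(A)$ for the sum of its $x$ highest values. With $f\in\{0,1\}$ free items, the optimal allocation makes the $x+f$ highest agents holders, or all agents if there are fewer. We denote its gain from trade by $G_f(A)$ and call the agents who trade in it \emph{matched in $A$}. Let $k(A)$ be the number of matched buyers when $f=0$. We omit the argument $A$ when $A=B\cup S$.

An algorithm is $\rho$-competitive for welfare if $\E[W]\ge\rho\,\opt$ on all instances, and for gain from trade if $\E[\gft]\ge\rho\,G_1$. The definition in~\cite{KL} also permits an additive constant. Our algorithms do not need one, and scaling the values shows that it does not affect our impossibility bounds on $\rho$.

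We use Hoeffding's inequality~\cite{Hoeffding} in the following form. Draw $m$ elements without replacement from a population contained in an interval of length $\ell$. The probability that the sample mean exceeds the population mean by at least $\eta$ is at most $e^{-2m\eta^2/\ell^2}$, and the same holds for the lower tail.

\section{Welfare}

We first measure the loss caused by timing. We then match it exactly for values in $[0,1]$, and finally remove the bound on the values.

The \emph{deficit} of a sequence is the maximum, over all prefixes including the empty one, of the number of buyers minus the number of sellers. Let $D_{x,y}$ be the deficit of a uniformly random arrangement of $x$ sellers and $y$ buyers. Its distribution is classical.

\begin{lemma}\label{lem:reflect}
If $j\ge\max\{0,y-x\}$, then $\Pr[D_{x,y}\ge j]=\binom{x+y}{x+j}/\binom{x+y}{x}$. Moreover, $\E[D_{n,n}]=R_n$ and
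\[
\tfrac12\left(\sqrt{\pi n}-1\right)\le R_n\le\tfrac12\sqrt{\pi n}.
\]
\end{lemma}
\begin{proof}
View buyers as up steps and sellers as down steps. Reflecting a path after its first visit to level $j$ is a bijection from the paths that reach $j$ to the paths of length $x+y$ with $x+j$ up steps. This gives the formula, and summing it over $j\ge1$ gives $\E[D_{n,n}]=R_n$. The estimates follow from Wallis's inequalities $\sqrt{\pi n}\le4^n/\binom{2n}{n}\le\sqrt{\pi(n+1/2)}$.
\end{proof}

\begin{proposition}\label{prop:welfare}
Even with advance knowledge of the sequence, no algorithm guarantees an expected welfare loss below $R_n$ for values in $[0,1]$, and none has a competitive ratio for welfare above $1-R_n/n\le1-\frac{\sqrt\pi}{2\sqrt n}+\frac1{2n}$.
\end{proposition}
\begin{proof}
Put the sellers in $[0,\delta]$ and the buyers in $[1-\delta,1]$. The number of buyers who get no item is at least the deficit, so $\E[W]\le n-R_n+n\delta$. Also $\opt\ge n(1-\delta)$. Let $\delta\to0$.
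\end{proof}

The algorithm $\ABounded$ is meant for values in $[0,1]$. Suppose that the stock is $\kappa$ and that $x$ sellers and $y$ buyers remain, counting the current agent.
\begin{enumerate}
\item A seller is offered $P_S(x,y,\kappa)=\Pr[D_{x-1,y}\ge\kappa+1]$.
\item A buyer is offered $P_B(x,y,\kappa)=\Pr[D_{x,y-1}\ge\kappa]$.
\end{enumerate}
Each price is the probability that the item in question would be needed later if all future agents wanted to trade. Both prices are nonincreasing in $\kappa$. A buyer who finds $\kappa=0$ cannot trade, and his price is $1$.

Let $p_v$ be the random price offered to agent $v$. The analysis rests on two comparisons between expected prices. The first says that buyers face prices at least as high as sellers do, on average.

\begin{lemma}\label{lem:balance}
$\sum_{b\in B}\E[p_b]\ge\sum_{s\in S}\E[p_s]$.
\end{lemma}
\begin{proof}
Given the past, the next agent is a seller with probability $x/(x+y)$. It thus suffices to show that $yP_B\ge xP_S$ in every state. If $x=0$ or $y=0$, the right side is zero, so assume $x,y\ge1$. If $\kappa<y-x$, then $D_{x,y-1}\ge y-1-x\ge\kappa$ always. Hence $yP_B=y>x\ge xP_S$. If $\kappa\ge y-x$, Lemma~\ref{lem:reflect} applies to both prices and gives
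\[
\frac{y}{x+y}\,P_B=\binom{x+y-1}{x+\kappa}\bigg/\binom{x+y}{x}=\frac{x}{x+y}\,P_S.\qedhere
\]
\end{proof}

The second says that, on each side of the market, agents with lower values face higher prices.

\begin{lemma}\label{lem:monotone}
If $v\le v'$ are two buyers or two sellers, then $\E[p_v]\ge\E[p_{v'}]$.
\end{lemma}
\begin{proof}
Let $\sigma$ be an order with $v$ in position $t$, and let $\sigma'$ be obtained by exchanging $v$ and $v'$. The counts $x,y$ agree in the two orders at every step. We claim that the stock just before step $t$ is at least as large in $\sigma'$ as in $\sigma$.

If $v'$ follows $v$ in $\sigma$, the two prefixes are identical. Otherwise they differ in one position, where $\sigma'$ has $v$ in place of $v'$. At that position $v$ becomes a holder only if $v'$ does, so by~\eqref{eq:stock} the stock in $\sigma'$ is then at least the stock in $\sigma$. At each further step before $t$, both runs meet the same agent. The difference between the stocks changes by at most one, and equal stocks stay equal. The claim follows.

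So the price of $v$ in $\sigma$ is at least the price of $v'$ in $\sigma'$. As $\sigma\mapsto\sigma'$ is a bijection, we may average over $\sigma$.
\end{proof}

\begin{theorem}\label{thm:bounded}
For every $n$ and all values in $[0,1]$, the algorithm $\ABounded$ satisfies $\E[W]\ge\opt-R_n$.
\end{theorem}
\begin{proof}
For $\kappa\ge-1$, define the potential $\Phi(x,y,\kappa)=\E[(D_{x,y}-\kappa)^+]$. Conditioning on the first agent of the arrangement gives, for $\kappa\ge0$,
\begin{equation}\label{eq:harmonic}
\Phi(x,y,\kappa)=\frac{x}{x+y}\,\Phi(x-1,y,\kappa+1)+\frac{y}{x+y}\,\Phi(x,y-1,\kappa-1).
\end{equation}
The prices are differences of this potential. After a seller, the new potential is $\Phi(x-1,y,\kappa+1)$ if she trades, and it is larger by $P_S$ if she does not. After a buyer, it is $\Phi(x,y-1,\kappa-1)$ if he trades, and it is smaller by $P_B$ if he does not. The latter includes the case $\kappa=0$.

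Let $N$ be the set of agents who do not trade. The potential starts at $R_n$ and ends at $0$, so summing its expected changes and using~\eqref{eq:harmonic} gives
\[
R_n=\E\Big[\sum_{b\in B\cap N}p_b-\sum_{s\in S\cap N}p_s\Big].
\]
A buyer in $N$ has $b\le p_b$, since he either refused the price or had $p_b=1$. A buyer outside $N$ has $b\ge p_b$. A seller is in $N$ exactly when $s>p_s$. Adding the welfare to both sides, we obtain
\begin{equation}\label{eq:identity}
\E[W]+R_n=\E\Big[\sum_{b\in B}\max\{b,p_b\}+\sum_{s\in S}(s-p_s)^+\Big].
\end{equation}

An optimal allocation gives the items to the $k$ highest buyers and the $n-k$ highest sellers. Let $S^+$ be the set of these sellers, and let $B^-$ be the set of the other $n-k$ buyers. In~\eqref{eq:identity}, bound the maximum from below by $p_b$ on $B^-$ and by $b$ elsewhere. Bound the positive part by $s-p_s$ on $S^+$ and by $0$ elsewhere. Then
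\[
\E[W]+R_n-\opt\ \ge\ \sum_{b\in B^-}\E[p_b]-\sum_{s\in S^+}\E[p_s]
\ \ge\ \frac{n-k}{n}\Big(\sum_{b\in B}\E[p_b]-\sum_{s\in S}\E[p_s]\Big)\ \ge\ 0.
\]
The second inequality is Lemma~\ref{lem:monotone}, because $B^-$ contains the lowest buyers and $S^+$ the highest sellers. The third is Lemma~\ref{lem:balance}.
\end{proof}

For arbitrary values we need a scale $H$ close to the median. We must also protect buyers far above $H$, since one of them may carry most of the welfare. Let
\[
m=\lceil(n\ln n)^{1/3}\rceil,\qquad \epsilon=\sqrt{8\ln n/m},\qquad n'=n-m.
\]
As the guarantee is asymptotic, we assume that $n$ is large enough that $\epsilon\le1/12$ and $m\le\epsilon n$. The algorithm $\AWelfare$ has three steps.
\begin{enumerate}
\item Skip the first $m$ agents. Let $H$ be the $\lceil(1/2-2\epsilon)m\rceil$-th highest of their values.
\item Choose $n'$ of the remaining sellers and $n'$ of the remaining buyers uniformly at random, by their order of arrival within their side. Call the chosen set $A$, and skip all other agents.
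\item Simulate $\ABounded$ on $A$, with each value $v$ replaced by $\min\{v,H\}/H$. The simulation keeps its own stock. If the real stock is at most $m$, offer the price $H$. Otherwise offer $H$ times the simulated price.
\end{enumerate}
Given the sample and the set $A$, the order of $A$ is uniformly random. Let $h$ be the number of agents in $B\cup S$ with value at least $H$. Call the sample \emph{good} if $(1-6\epsilon)n\le h\le(1-2\epsilon)n$.

\begin{lemma}\label{lem:sample}
The sample is good with probability at least $1-2n^{-4}$.
\end{lemma}
\begin{proof}
If $h>(1-2\epsilon)n$, the top $\lfloor(1-2\epsilon)n\rfloor$ agents make up less than a $1/2-2\epsilon$ fraction of the sample. If $h<(1-6\epsilon)n$, the top $\lfloor(1-6\epsilon)n\rfloor$ agents make up at least that fraction. In either case the fraction differs from its mean by at least $\epsilon/2$. By Hoeffding's inequality, each case has probability at most $e^{-m\epsilon^2/2}=n^{-4}$.
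\end{proof}

We split each value as $v=\min\{v,H\}+(v-H)^+$ and treat the two parts separately.

\begin{lemma}\label{lem:coupling}
Let $T$ and $T'$ be the sets of real and simulated holders in $A$. Then, in every run,
\[
\sum_{v\in T}\min\{v,H\}\ge\sum_{v\in T'}\min\{v,H\}-(m+1)H.
\]
\end{lemma}
\begin{proof}
The real stock never exceeds the simulated stock by more than $m+1$. Indeed, if it is at most $m$ before a step, it is at most $m+1$ afterwards. If it is above $m$, the prices agree up to the factor $H$ and a real item is available. A simulated holder is then a real holder, so by~\eqref{eq:stock} the difference does not grow. At the end this gives $|T'\setminus T|\le|T\setminus T'|+m+1$.

Next, the real price is never below $H$ times the simulated price. Hence every real holder with value below $H$ is a simulated holder. For a buyer, this uses the fact that his simulated price is then below $1$, so the simulated stock is positive. Thus each agent of $T\setminus T'$ contributes exactly $H$, while each agent of $T'\setminus T$ contributes at most $H$.
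\end{proof}

\begin{lemma}\label{lem:high}
Condition on a good sample and on $A$. Every $v\in A$ with $v>H$ is a real holder with probability at least $1-\frac{m}{2n'}-\frac1n$.
\end{lemma}
\begin{proof}
Prices never exceed $H$, so $v$ fails to be a holder only if he is a buyer who finds the stock empty. He is among the first $m$ agents of $A$ with probability $m/(2n')$. Condition on any later position.

If he finds the stock empty, each of the preceding $m$ agents of $A$ found a stock of at most $m$ and was offered $H$. By~\eqref{eq:stock}, each such agent $u$ changed the stock by at least $\xi(u)=\one[u\in S]-\one[u>H]$. So the sum of $\xi$ over these agents is at most $0$.

These agents form a uniform sample from $A\setminus\{v\}$. On that set $\xi$ takes values in $[-1,1]$ and has sum at least $n'-h\ge\epsilon n$, so its mean is at least $\epsilon/2$. Hoeffding's inequality bounds the probability by $e^{-m\epsilon^2/8}=1/n$.
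\end{proof}

\begin{theorem}\label{thm:welfare}
The algorithm $\AWelfare$ has competitive ratio
\[
1-\frac{\sqrt\pi}{2\sqrt n}-O\!\left(\frac{(\log n)^{1/3}}{n^{2/3}}\right)
\]
for welfare. Consequently, the optimal ratio is $1-(\sqrt\pi/2+o(1))/\sqrt n$.
\end{theorem}
\begin{proof}
Condition on a good sample and on $A$. Apply Theorem~\ref{thm:bounded} and Lemma~\ref{lem:coupling} to the parts $\min\{v,H\}$, and Lemma~\ref{lem:high} to the parts $(v-H)^+$. The conditional expected welfare is at least
\[
\opt(A)-(R_{n'}+m+1)H-\Big(\frac{m}{2n'}+\frac1n\Big)\sum_{v\in A}(v-H)^+.
\]
Since $h\le n$, the last sum is at most $\opt$, and $H\le\opt/h\le\opt/((1-6\epsilon)n)$.

By symmetry, each agent belongs to $A$ with probability $n'/n$. Also, $\opt(A)$ is at least $n'/n$ times the value of any set of at most $n$ agents of $A$. Taking those among the top $n$ of the whole market gives $\E[\opt(A)]\ge(n'/n)^2\,\opt$. Finally, $\opt(A)\le\opt$ and $W\ge0$ always. Lemmas~\ref{lem:reflect} and~\ref{lem:sample} now give
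\begin{align*}
\frac{\E[W]}{\opt}&\ge1-\frac{2m}{n}-\frac2{n^4}-\frac{\sqrt{\pi n}/2+m+1}{(1-6\epsilon)n}-\frac{m}{2n'}-\frac1n\\
&=1-\frac{\sqrt\pi}{2\sqrt n}-O\Big(\frac mn+\frac{\epsilon}{\sqrt n}\Big).
\end{align*}
Both error terms are $O((\log n)^{1/3}n^{-2/3})$. Proposition~\ref{prop:welfare} gives the matching bound.
\end{proof}

\section{Gain from Trade}

From now on the intermediary and the benchmark start with one item. Without it, no constant ratio is possible~\cite{KL}. The relevant size of the market is now $k$ rather than $n$, as the following bound shows.

\begin{proposition}\label{prop:gft}
Let $1\le k\le n$. On instances with $k$ optimal trades, no algorithm has a ratio for gain from trade above $1-(R_k-1)/k=1-\frac{\sqrt\pi}{2\sqrt k}+O(1/k)$.
\end{proposition}
\begin{proof}
Take $k$ low sellers in $(\delta,2\delta)$ and $k$ high buyers in $(1-\delta,1)$. Put the other sellers above $1$ and the other buyers below $\delta$. Then $G_1\ge k(1-3\delta)$. Let $D$ be the deficit of the subsequence of low sellers and high buyers. An algorithm that buys from $z$ of the other sellers serves at most $k-D+1+z$ high buyers. So $\gft\le k-D+1+n\delta$. Take expectations and let $\delta\to0$.
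\end{proof}

We collect some properties of the benchmark. Let $B_A(\theta)$ be the number of buyers in $A$ above $\theta$, and let $S_A(\theta)$ be the number of sellers in $A$ at or below $\theta$.

\begin{lemma}\label{lem:benchmark}
For every set $A$ of agents and $f\in\{0,1\}$:
\begin{enumerate}
\item $G_f(A)=\int_0^\infty\min\{B_A(\theta),f+S_A(\theta)\}\,d\theta$. In particular, $G_f$ is nonnegative and monotone.
\item If $A'$ keeps each agent of $A$ with probability $1-\delta$, then $\E[G_f(A')]\ge(1-2\delta)G_f(A)$.
\item In the whole market, $G_1\ge b^1$, and $G_1-G_0\le b^k$ if $k\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $A$ has $x$ sellers, the number of items owned by agents above $\theta$ goes from $x-S_A(\theta)$ to $\min\{B_A(\theta)+x-S_A(\theta),x+f\}$. Integrating the difference gives the first claim. For the second, $G_f(A)$ is a sum of nonnegative gains of disjoint trades, and each trade involves at most two agents. For the third, the free item can go to $b^1$. Also, $G_1-G_0$ is the $(n+1)$-th highest value, whereas $b^k$ is among the top $n$.
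\end{proof}

We also need a classical inequality. If $U,V$ are independent and identically distributed, then
\begin{equation}\label{eq:min}
\E[\min\{U,V\}]\ge\E[U]-\sqrt{\operatorname{Var}(U)/3}.
\end{equation}
Indeed, if $Q$ is their quantile function, the left side equals $\E[U]-\int_0^1(2z-1)(Q(z)-\E[U])\,dz$, and Cauchy--Schwarz applies.

The algorithm draws $2n$ independent uniform numbers in $[0,1]$ and assigns them in increasing order to the arrivals. The agents then have independent uniform arrival times. Let $A_t$ be the set of agents who arrive by time $t$.

\paragraph{Tracking the optimum.}
Our building block is a rule that can be run on any set $C$ of agents with independent uniform arrival times, without knowing its size. It keeps a working stock in $\{0,\dots,K\}$. It is specified by $f\in\{0,1\}$, a continuous and piecewise smooth probability vector $w(t)=(w_0(t),\dots,w_K(t))$ with positive entries for $t>0$, and functions $c_1(t),\dots,c_K(t)$. With $c_0=c_{K+1}=0$, we require
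\begin{equation}\label{eq:flow}
0\le c_j\le\min\{w_{j-1},w_j\}\quad(1\le j\le K),\qquad t\,w_j'=f\cdot(c_{j+1}-c_j)\quad(0\le j\le K).
\end{equation}
Suppose that an agent arrives at time $t$ and the working stock is $j$. A buyer is \emph{invited} with probability $c_j(t)/w_j(t)$, and a seller with probability $c_{j+1}(t)/w_j(t)$. The agent trades if he or she is invited and is matched in $A_t$ with $f$ free items. Being matched is a threshold condition on the agent's value, with a threshold determined by earlier values. So the rule can be implemented with posted prices.

No seller is matched before a buyer has arrived. We call the rule \emph{properly started} if, for every $t$ and every set $A$ without buyers, the working stock at time $t$ has distribution $w(t)$ conditional on $A_t=A$. Once a buyer has arrived, the working stock changes only through trades.

\begin{lemma}\label{lem:track}
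For a properly started rule and every $A\subseteq C$, the working stock at time $t$ has distribution $w(t)$ conditional on $A_t=A$. With $c=c_1+\dots+c_K$, the expected gain from trade is
\[
\int_0^1\frac{c(t)}{t}\,\E[G_f(A_t)]\,dt .
\]
\end{lemma}
\begin{proof}
We use induction on $a=|A|$, and may assume that $A$ contains a buyer. Given $A_t=A$, the last arrival is a specified $v\in A$ at time $\tau\le t$ with density $\tau^{a-1}/t^a$. Given this, the other agents of $A$ have independent uniform times in $[0,\tau]$. By induction, $v$ finds a stock with distribution $w(\tau)$.

After $v$, the probability of stock $j$ is $w_j+(c_{j+1}-c_j)$ if $v$ is a matched buyer. It is $w_j-(c_{j+1}-c_j)$ if $v$ is a matched seller, and $w_j$ otherwise. In $A$, the matched buyers outnumber the matched sellers by exactly $f$. Summing over $v$ and using~\eqref{eq:flow}, the probability of stock $j$ at time $t$ is
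\[
t^{-a}\int_0^t\tau^{a-1}\big(a\,w_j(\tau)+\tau\,w_j'(\tau)\big)\,d\tau=w_j(t).
\]

It follows that, given that $v$ arrives at time $t$ and $A_t=A$, a matched agent $v$ trades with probability exactly $c(t)$. This holds for buyers and sellers alike. The conditioning event has density $t^{a-1}(1-t)^{|C|-a}=\Pr[A_t=A]/t$. The values of the matched buyers minus those of the matched sellers add up to $G_f(A)$. Summing over $v$ and $A$ and integrating over $t$ gives the formula.
\end{proof}

We use two such rules. The rule $\ASmall$ has $f=1$, $K=1$ and
\[
w_1(t)=\begin{cases}1-5t/6&\text{if }t\le3/5,\\ 3/(10t)&\text{if }t>3/5,\end{cases}
\qquad w_0=1-w_1,\qquad c=c_1=\min\{w_0,w_1\}.
\]
These functions satisfy~\eqref{eq:flow}. The working stock initially consists of the free item. To start properly, draw $Z$ uniformly from $[0,1]$. If $w_1(t)$ falls to $Z$ before any buyer has arrived, set the free item aside for good.

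\begin{lemma}\label{lem:small}
On every set $C$, the expected gain from trade of $\ASmall$ is at least $0.252\,G_1(C)$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:g}
\E[G_1(A_t)]\ge t\,g(t)\,G_1(C),\qquad\text{where }\ g(t)=\frac12+\frac12\left(1-\sqrt{\frac{1-t}{12}}\right)^2.
\end{equation}
Fix $\theta$ with $r=\min\{B_C(\theta),1+S_C(\theta)\}\ge1$. Fix $r$ buyers above $\theta$ and $r-1$ sellers at or below it, and let $X$ and $Y$ count those in $A_t$. By Lemma~\ref{lem:benchmark}, it suffices to prove $\E[\min\{X,1+Y\}]\ge rt\,g(t)$.

Let $U,V$ be independent copies of $1+Y$. As $X$ and $Y$ are binomial, $i\Pr[X=i]=rt\Pr[V=i]$ for all $i$. Therefore
\[
\frac{\E[\min\{X,1+Y\}]}{rt}=\E\Big[\min\Big\{1,\frac UV\Big\}\Big]
=\frac12+\frac12\,\E\Big[\frac{\min\{U,V\}}{\max\{U,V\}}\Big]
\ge\frac12+\frac12\Big(\frac{\E[\min\{U,V\}]}{\E[U]}\Big)^2.
\]
The second equality is by symmetry. The inequality is Cauchy--Schwarz, since the product of the minimum and the maximum is $UV$, which has mean $\E[U]^2$. With $\lambda=(r-1)t$ we have $\operatorname{Var}(U)=\lambda(1-t)$ and $\E[U]^2=(1+\lambda)^2\ge4\lambda$. Now~\eqref{eq:min} gives~\eqref{eq:g}.

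By Lemma~\ref{lem:track}, the expected gain is at least $G_1(C)\int_0^1c(t)g(t)\,dt$. We have
\[
\int_0^1c(t)\,dt=0.15+0.3\ln(5/3)\in(0.303,0.304),\qquad\int_0^1t\,c(t)\,dt=0.18.
\]
So the $c$-weighted mean of $t$ exceeds $0.59$. The function $g$ is increasing and convex, and $g(0.59)>0.832$. By Jensen's inequality, the integral is at least $0.303\cdot0.832>0.252$.
\end{proof}

The rule $\ALarge(K)$ has $f=0$, and all of $w_0,\dots,w_K,c_1,\dots,c_K$ equal $1/(K+1)$. It is properly started if its initial stock is uniform on $\{0,\dots,K\}$ and independent of the arrival times.

\begin{lemma}\label{lem:large}
When $\ALarge(K)$ is properly started on a set $C$, its final stock is uniform on $\{0,\dots,K\}$ and its expected gain from trade is nonnegative. If $\ell=k(C)\ge1$, the expected gain is at least
\[
\frac{K}{K+1}\Big(1-\frac{2}{\sqrt{3\ell}}\Big)G_0(C).
\]
\end{lemma}
\begin{proof}
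The first two claims follow from Lemma~\ref{lem:track}. Let $X$ and $Y$ count the buyers and the sellers who are matched in $C$ and belong to $A_t$. Choose $\min\{X,Y\}$ of each at random and let them trade. Every agent matched in $C$ is chosen with the same probability $\E[\min\{X,Y\}]/\ell$. By~\eqref{eq:min}, this is at least $t-\sqrt{t/(3\ell)}$. Hence $\E[G_0(A_t)]\ge(t-\sqrt{t/(3\ell)})\,G_0(C)$. Substitute this into Lemma~\ref{lem:track}, with $c=K/(K+1)$.
\end{proof}

\paragraph{The algorithm.}
To use $\ALarge(K)$ we must find $K\approx\sqrt k$, buy the initial stock, and sell the final stock. The algorithm $\AGain$ does so, and falls back on $\ASmall$ if the market looks thin. It uses a large absolute constant $K_0>20$, fixed in the proof of Theorem~\ref{thm:gft}.
\begin{enumerate}
\item Without trading, test at time $1/L$ whether $k(A_{1/L})\ge L$, for $L=n,n-1,\dots,K_0$. If no test succeeds, run $\ASmall$ on the agents arriving in $(1/K_0,1]$ and stop. At the first success, set $K=L$ and go on. Let $p$ be the $\lceil K/2\rceil$-th highest buyer and $q$ the $\lceil K/2\rceil$-th lowest seller in $A_{1/K}$.
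\item Draw $J$ uniformly from $\{0,\dots,K\}$. During $(1/K,10/K]$, offer $q$ to sellers until $J$ items are bought. If fewer than $K$ sellers below $q$ arrive in this interval, stop at its end.
\item Run $\ALarge(K)$, starting with these $J$ items, on the set $C$ of agents arriving in $(10/K,1-10/K]$.
\item Offer all remaining items, including the free one, to the remaining buyers at price $p$.
\end{enumerate}
Each subroutine sees only the agents of its own interval, with time rescaled to $[0,1]$.

For the analysis, assume $k\ge1$ and let $K$ be the largest integer $L\ge1$ with $k(A_{1/L})\ge L$, even if it is below $K_0$. Define $p$, $q$ and $C$ from $K$ as above. The algorithm reaches Step~2 exactly when $K\ge K_0$. We always have $K\le k$ and $q<p\le b^1$.

\begin{lemma}\label{lem:event}
There is an absolute constant $k_0$ such that, for $k\ge k_0$, the following event $\mathcal E$ has probability $1-e^{-\Omega(\sqrt k)}$:
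\begin{enumerate}
\item $0.9\sqrt k\le K\le1.1\sqrt k$, $\ p\ge b^k$ and $k(C)\ge k/2$;
\item at least $K$ sellers below $q$ arrive in $(1/K,10/K]$, and at least $K+1$ buyers above $p$ arrive in $(1-10/K,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider four groups: the top $k$ buyers, the top $\lceil k/4\rceil$ buyers, the bottom $k$ sellers and the bottom $\lceil k/4\rceil$ sellers. For each integer $L\in[0.9\sqrt k,1.1\sqrt k]$, cut $[0,1]$ into four intervals at $1/L$, $10/L$ and $1-10/L$. The number of arrivals from a group in an interval is binomial with mean $\Omega(\sqrt k)$. By the Chernoff bound and a union bound, all $O(\sqrt k)$ of these counts are within $1\%$ of their means with probability $1-e^{-\Omega(\sqrt k)}$. We show that this implies $\mathcal E$ when $k$ is large.

Let $X_t$ and $Y_t$ count the top $k$ buyers and the bottom $k$ sellers in $A_t$. Then
\[
\min\{X_t,Y_t\}\le k(A_t)\le\max\{X_t,Y_t\}.
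\]
The first inequality holds because $b^k>s^k$. The second holds because every buyer outside the top $k$ is below every seller outside the bottom $k$. So $L=\lceil0.9\sqrt k\rceil$ passes the test and $L=\lfloor1.1\sqrt k\rfloor$ fails it. If $L$ passes, so does every smaller positive integer. This proves the bounds on $K$, and gives $0.8K\le k/K\le1.25K$.

The set $A_{1/K}$ contains at least $0.99k/K\ge\lceil K/2\rceil$ of the top $k$ buyers, so $p\ge b^k$. It contains fewer than $K/2$ members of each of the two smaller groups. Hence all of the top $\lceil k/4\rceil$ buyers are above $p$, and all of the bottom $\lceil k/4\rceil$ sellers are below $q$. Each of the two intervals in the second claim receives at least $0.99\cdot9k/(4K)\ge K+1$ members of the relevant group. Finally, $k(C)\ge0.99k(1-20/K)\ge k/2$.
\end{proof}

\begin{theorem}\label{thm:gft}
Starting with one item and without knowing $k$, the algorithm $\AGain$ satisfies $\E[\gft]\ge G_1/4$ on every instance, and $\E[\gft]\ge(1-O(1/\sqrt k))\,G_1$ on every instance with $k\ge1$ optimal trades.
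\end{theorem}
\begin{proof}
Let $\mathcal T$ be the event that the algorithm reaches Step~2. We bound the contributions of $\mathcal T$ and of its complement separately.

\paragraph{No test succeeds.}
Let $F$ be the set of agents arriving after time $1/K_0$. Given the history up to that time, their arrival times are independent and uniform, so Lemma~\ref{lem:small} applies to $F$. By Lemma~\ref{lem:benchmark}, $G_1-G_1(F)$ is nonnegative and has mean at most $2G_1/K_0$. Therefore
\begin{equation}\label{eq:notest}
\E[\gft\cdot\one_{\mathcal T^c}]\ \ge\ 0.252\,\E[G_1(F)\one_{\mathcal T^c}]\ \ge\ \max\Big\{0,\ 0.252\Pr[\mathcal T^c]-\frac2{K_0}\Big\}\,G_1 .
\end{equation}

\paragraph{A test succeeds.}
Assume $k\ge k_0$. Condition on a value $K\ge K_0$, on the set $C$, and on the arrival times of all agents outside $C$. This determines $p$ and $q$, whether $\mathcal E$ holds, and whether the algorithm stops in Step~2. The number $J$ and the arrival times within $C$ remain independent and uniform. If the algorithm does not stop, it has bought exactly $J$ items, so $\ALarge(K)$ is properly started.

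In all cases, Step~2 loses at most $Kq\le kb^1\le kG_1$, and Steps~3 and~4 have nonnegative expected gain. So the conditional expected gain is at least $-kG_1$.

Suppose now that $\mathcal E$ holds. Step~2 loses at most $qK/2$ in expectation. Step~4 sells everything, so by Lemma~\ref{lem:large} it gains at least $p(K/2+1)$ in expectation. Together these two steps gain at least $p\ge b^k\ge G_1-G_0$. By Lemma~\ref{lem:large} again, Step~3 gains at least $G_0(C)-O(k^{-1/2})G_1$.

Let $C'$ be the set of agents arriving in the fixed interval $(12/\sqrt k,1-12/\sqrt k]$. On $\mathcal E$ we have $C'\subseteq C$, so the conditional expected gain is at least
\[
G_1-O(k^{-1/2})\,G_1-\big(G_0-G_0(C')\big).
\]
By Lemma~\ref{lem:benchmark}, the last bracket is nonnegative and has mean $O(k^{-1/2})G_1$. By Lemma~\ref{lem:event}, $(k+1)\Pr[\mathcal E^c]=O(k^{-1/2})$. Hence there is an absolute constant $\gamma$, independent of $K_0$, such that
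\begin{equation}\label{eq:test}
\E[\gft\cdot\one_{\mathcal T}]\ge\Big(\Pr[\mathcal T]-\frac{\gamma}{\sqrt k}\Big)G_1 .
\end{equation}

\paragraph{Combining the cases.}
Fix $K_0\ge k_0$ so that $2/K_0+\gamma/\sqrt{K_0}\le0.002$. If $k<K_0$, no test can succeed, and~\eqref{eq:notest} gives a ratio of at least $1/4$. If $k\ge K_0$, adding~\eqref{eq:notest} and~\eqref{eq:test} gives a ratio of at least $0.252-0.002=1/4$.

If moreover $0.9\sqrt k\ge K_0$, then $\mathcal E\subseteq\mathcal T$, and the same two inequalities give a ratio of at least $\Pr[\mathcal E]-\gamma/\sqrt k=1-O(1/\sqrt k)$. The remaining values of $k$ are bounded by an absolute constant and are absorbed in the $O(\cdot)$.
\end{proof}

\end{document}
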